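\documentclass{article}
\usepackage[width=17cm,height=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathbb L}
\newcommand{\BB}{\mathbb B}
\newcommand{\Ex}{\mathbf E}
\newcommand{\s}{\mathsf s}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ty}{\operatorname{ty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning from networked examples with operator weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Ramon and Guo showed that a convex class of metric entropy $d$ can be learned from the hyperedges of a $k$-partite hypergraph with sample error of order $d/\s$, where $\s$ is the fractional matching number. We replace $d/\s$ by an explicit function of the network and of $d$. For fixed $k$ it is never of larger order, and it can be as small as $\sqrt d/\s$. Our method gives each example an operator as its weight, in place of a number. For every bipartite network we obtain the minimax rate, up to constant factors, over $d$-dimensional convex classes and over a scale of nonparametric classes.
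\end{abstract}

\section{Introduction}
In least square regression, a learner receives examples $(\mathbf x,y)$ and chooses a predictor from a class $\HH$. Often an example is a tuple of objects, such as a viewer and a film, and each object takes part in many examples. The sample is then indexed by a hypergraph $G$, and overlapping examples are dependent.

Wang, Ramon and Guo \cite{WRG} weight the examples by a maximum fractional matching of $G$, of total weight $\s$. Let $\HH$ be compact, convex and $M$-bounded, and suppose that $e^d$ balls of radius $\tau$ cover it. Their main theorem gives, with probability $1-e^{-t}$, a sample error of order
\begin{equation}\label{eq:old}
M^2\,\frac{d+t}{\s}+M\tau .
\end{equation}
This is the usual bound for $\s$ independent examples.

A network can be worth much more. Suppose that $\s/2$ critics each rate many obscure films, and that $\s/2$ popular films are each rated by many occasional viewers. The first group of ratings suffers from having few viewers and the second from having few films. A function in $\HH$ may suffer badly from either shortage, but we show that not many orthogonal functions can suffer badly from both. So different directions of $\HH$ should be estimated with different weights. On this network the sample error then drops from $d/\s$ to $\sqrt d/\s$.

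We define a rate $r(d,t)$ for every $k$-partite network and prove the following.
\begin{itemize}
\item Under the hypotheses of \cite{WRG}, $r(d,t)$ replaces $(d+t)/\s$ in \eqref{eq:old}, up to a remainder (Theorem \ref{thm:main}). For fixed $t$, the remainder is negligible until $d$ is within a polylogarithmic factor of $\s$, where \eqref{eq:old} becomes trivial. For fixed $k$ the whole bound is never of larger order than \eqref{eq:old}.
\item For classes of dimension $d$, the sample error is $O(M^2r(d,1))$, with no remainder and no logarithm. This extends to classes with decaying Kolmogorov widths (Theorem \ref{thm:width}).
\item The rate $r(d,1)$ is minimax optimal for every bipartite network and every $d$ (Theorem \ref{thm:lower}). On the network above, the optimal rate for widths $j^{-1/p}$, $p<2$, is $\s^{-4/(4+p)}$. With $\s$ independent examples it is only $\s^{-2/(2+p)}$.
\end{itemize}

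Section \ref{sec:problem} fixes the model, Section \ref{sec:pre} collects standard facts, and Section \ref{sec:related} compares earlier results. The method and its upper bounds are in Section \ref{sec:method}, and the lower bound is in Section \ref{sec:lower}. Section \ref{sec:conc} lists what remains open. Table \ref{tbl} collects the notation.

\begin{table}[h]\centering
\begin{tabular}{|c|l|}\hline
Notation & Meaning\\\hline
$m$, $n$, $\s$ & number of hyperedges, size of the smallest part, fractional matching number\\
$\EE_\HH(f)$ & sample error\\
$\mathcal N(\HH,\tau)$, $\eta_d$ & covering number, Kolmogorov width\\
$w_e$, $W_e$ & scalar and operator weight of a hyperedge\\
$r(d,t)$, $r(d)=r(d,1)$ & rate of the network\\
$C$, $c$ & positive constants depending only on $k$, which may change from line to line\\\hline
\end{tabular}
\caption{Notation}\label{tbl}
\end{table}

\section{Problem statement}\label{sec:problem}
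\subsection{The network}
We use the model of \cite{WRG}. The hypergraph $G=(V,E)$ has $k\ge2$ parts $V^{(1)},\dots,V^{(k)}$ and $m\ge1$ hyperedges, $E\subseteq V^{(1)}\times\dots\times V^{(k)}$. Isolated vertices are discarded. Put $n_i=|V^{(i)}|$ and $n=\min_i n_i$. The number $\s$ is the maximum of $\sum_ew_e$ over $w\ge0$ with $\sum_{e\ni v}w_e\le1$ for all $v\in V$.

\subsection{Examples and independence assumption}
Each vertex of $V^{(i)}$ independently receives a feature with law $\rho_i$ in a compact metric space $\mathcal X^{(i)}$. The features of the vertices of $e$ form $\mathbf x_e\in\mathcal X=\prod_i\mathcal X^{(i)}$. Given all features, the real labels $y_e$ are independent, with laws $\rho_{y|\mathbf x_e}$. Every example $(\mathbf x_e,y_e)$ thus has the same law $\rho$.

A \emph{learner} is a possibly randomized map from the examples to $\HH$. It may depend on $G$, $\HH$ and the parameters in the statements below, but not on $\rho$.

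\section{Preliminaries}\label{sec:pre}
\subsection{Learning task}
Throughout, $\HH$ is a compact convex subset of $\mathcal C(\mathcal X)$ that is \emph{$M$-bounded}: $\sup_{f\in\HH}|f(\mathbf x)-y|\le M$ almost surely. Let $f_\HH$ minimize $\EE(f)=\Ex(f(\mathbf x)-y)^2$ over $\HH$. The \emph{sample error} of $f\in\HH$ is $\EE_\HH(f)=\EE(f)-\EE(f_\HH)\le M^2$. By convexity (see \cite{CZ}),
\begin{equation}\label{eq:convex}
\|f-f_\HH\|_{L^2(\rho)}^2\le\EE_\HH(f).
\end{equation}

The covering number $\mathcal N(\HH,\tau)$ is the least size of a $\tau$-net $F\subseteq\HH$ in the supremum norm. We also use the Kolmogorov widths
\[
\eta_d=\sup_\mu\ \inf_{\dim L\le d}\ \sup_{f,g\in\HH}\operatorname{dist}_{L^2(\mu)}(f-g,L),
\]
where $\mu$ ranges over probability measures on $\mathcal X$ and $L$ over subspaces of $L^2(\mu)$. They tend to zero by compactness, and $\eta_d=0$ if $\HH$ has dimension at most $d$.

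\subsection{Gaussian width}
For a bounded subset $K$ of a Euclidean space with unit ball $\BB$, put $\omega(K)=\Ex\sup_{x\in K}\ip gx$, where $g$ is standard Gaussian. Linear contractions do not increase $\omega$. The volume radius of a body is the radius of the ball of the same volume. We quote four results, all with absolute constants. For (a)--(c) see \cite{Pisier}.
\begin{itemize}
\item[(a)] (Urysohn) A convex body $K\subset\mathbb R^j$ has volume radius at most $C\omega(K)/\sqrt j$.
\item[(b)] (Sudakov) $K$ contains a $\delta$-net of size at most $\exp(C\omega(K)^2/\delta^2)$.
\item[(c)] (Figiel, Tomczak-Jaegermann, Pisier) For a symmetric convex body $K\subset\mathbb R^j$ with polar $K^\circ$, there is a positive definite $T$ with $\omega(TK)\,\omega(T^{-1}K^\circ)\le Cj\log(2j)$.
\item[(d)] (Milman and Szarek \cite{MS}; see \cite[Proposition 5]{AMS}) Let $K$ be the convex hull of at most $e^q$ points of $R\BB$, where $q\ge1$ and $R\ge2$. If at most $e^q$ unit balls cover $K$, then $\omega(K\cap\BB)\le C\sqrt q\log^3R$.
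\end{itemize}

\section{Related work}\label{sec:related}
\subsection{The fractional matching bound}
The main theorem of \cite{WRG} states that the weighted empirical risk minimizer $f_{\mathbf Z_\s}$ satisfies
\[
\Pr\big(\EE_\HH(f_{\mathbf Z_\s})\ge\epsilon\big)\le\mathcal N\Big(\HH,\frac{\epsilon}{12M}\Big)\exp\Big(-\frac{\s\epsilon}{300M^2}\Big),
\]
which gives \eqref{eq:old}. (The exponent is printed there with $M^4$. We quote the form obtained by rescaling the case $M=1$.) The approach was extended to general hypergraphs in \cite{WGR}, and to low-noise classification on graphs in \cite{WWLP}, again with fractional matchings as weights. Wang, Pelekis and Ramon \cite{WPR} use the Hoeffding decomposition to choose scalar weights of small worst-case variance. The quadratic forms in our Definition \ref{def:r} come from the same decomposition.

\subsection{Chromatic number bounds}
Janson's inequality \cite{Janson} and the localized risk bounds built on his decomposition \cite{RA,SW} use the sample size $m/\chi^*$, where $\chi^*$ is the fractional chromatic number of the dependency graph. This is at most $\s$.

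\subsection{Dyadic regression}
Graham, Niu and Powell \cite{GNP} find minimax rates for H\"older regression on complete graphs, and observe that only half of the input dimension counts. Their gain comes from the product structure of the H\"older class, whereas ours comes from the network and holds for arbitrary convex classes. Additive Gaussian vertex effects, which we use in Section \ref{sec:lower}, also appear in their lower bound.

We know of no earlier work that determines the minimax rate of an arbitrary bipartite network as a function of the dimension of a convex class. The main new step is Lemma \ref{lem:weights}. Borrowed techniques are credited where they are used.

\section{An operator weighting method}\label{sec:method}
\subsection{Admissible weightings}
A \emph{design of order $t$} consists of a partition of $\{1,\dots,k\}$ into nonempty sets $S_1,S_2$ and a partition of $V$ into \emph{blocks} $U_1,\dots,U_t$. A \emph{face} $\alpha$ is a nonempty subset of a hyperedge. Its type $\ty(\alpha)$ is $j\in\{1,2\}$ if all its vertices lie in parts indexed by $S_j$, and $0$ otherwise.

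A vector $w\in\mathbb R^E$ is \emph{admissible} if it vanishes on the hyperedges not contained in a block and sums to $1/t$ over the hyperedges of each block. Negative entries are allowed. For any family indexed by hyperedges, a face as a subscript denotes the sum over the hyperedges containing it. Thus $w_\alpha=\sum_{e\supseteq\alpha}w_e$. Put $Q_j(w)=\sum_{\ty(\alpha)=j}w_\alpha^2$.

\begin{definition}\label{def:r}
For integers $d,t\ge1$, the rate of $G$ is
\begin{equation}\label{eq:r}
r(d,t)=\min_{\text{designs of order }t}\ \max_{1\le a\le d}\ \min_{w\text{ admissible}}\Big\{(a+t)Q_1(w)+\Big(\frac da+t\Big)Q_2(w)+(d+t)Q_0(w)\Big\},
\end{equation}
where $a$ is real and $\min\emptyset=\infty$. We write $r(d)=r(d,1)$.
\end{definition}

For a bipartite graph, $r(d)$ is within a factor $2$ of
\[
\max_{a,b\ge1,\ ab=d}\ \min_{\sum_ew_e=1}\Big\{a\sum_{u\in V^{(1)}}w_u^2+b\sum_{v\in V^{(2)}}w_v^2+d\sum_{e\in E}w_e^2\Big\}.
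\]
The order of the maximum and the minimum matters: the weights may depend on $a$.

\begin{lemma}\label{lem:r}
(i) $r(\ell d,t)\le\ell\,r(d,t)$ for integers $\ell\ge1$. (ii) $r(d,t)\ge(d+t)/n$. (iii) If $t\le\lceil\s/k\rceil$, then $r(d,t)\le C(d+t)/\s$.
\end{lemma}
\begin{proof}
(i) For $a\in[1,\ell d]$, use the weighting that is optimal for $d$ and $a'=\max(1,a/\ell)$. We have $a\le\ell a'$ and $\ell d/a\le\ell d/a'$.

(ii) The numbers $w_v$ sum to $1$ over the smallest part, so their squares sum to at least $1/n$. Take $a=d$ or $a=1$, according to the type of these vertices.

(iii) The vertices of a maximal matching meet every hyperedge, so it has at least $\s/k$ hyperedges. Distribute $\ell\ge\s/(2k)$ of them evenly among $t$ blocks, and give each the weight $1/\ell$. Then $Q_0+Q_1+Q_2\le2^k/\ell$.
\end{proof}

\noindent\textbf{Example (two families of stars).} Let $k=2$, and let $G$ consist of $\s$ disjoint stars with $\s$ leaves each, half of them centred in each part. For $d\le\s^2$ and $t\le\s/2$,
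\begin{equation}\label{eq:stars}
r(d,t)\le12\,\frac{\sqrt d+t}{\s}.
\end{equation}
To see this, distribute at least $\s/4$ stars of each family evenly among the blocks. If $a\le\sqrt d$, put uniform weights on the distributed stars centred in $V^{(1)}$, and otherwise on those centred in $V^{(2)}$. The centres contribute at most $4(\sqrt d+t)/\s$ to \eqref{eq:r}. The leaves and edges contribute at most $8(d+t)/\s^2$. Conversely, $r(d)\ge\sqrt d/\s$ for all $d$: take $a=\sqrt d$, and note that the $w_v$ sum to $1$ over the $\s$ centres.

\subsection{Operator weights}
In all proofs we scale so that $M=1$. For the upper bounds we also subtract a fixed member of $\HH$ from the class and from the labels, so that $|y|\le1$. We may assume that $r(d,t)<\infty$, and that $n\ge2$, since for $n=1$ Lemma \ref{lem:r}(ii) makes the bounds trivial.

The learner first numbers the vertices of each part by independent uniform bijections $\pi_i:V^{(i)}\to\{1,\dots,n_i\}$. Each tuple $e\in\prod_iV^{(i)}$ becomes a point $\pi e$ of the \emph{grid} $\Omega=\prod_i\{1,\dots,n_i\}$. This point carries the feature vector $\mathbf x_e$, which is known even if $e\notin E$. It also carries a label $Y(\pi e)$. This is $y_e$ if $e\in E$, and otherwise an unobserved independent draw from $\rho_{y|\mathbf x_e}$.

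By exchangeability, the labelled grid is independent of $\pi$, and it is distributed as a sample on the complete $k$-partite hypergraph. \emph{Unless stated otherwise, we condition on the labelled grid, so that only $\pi$ is random.}

Let $\LL=L^2(\Omega)$ with the uniform probability measure. We regard $Y$ and the members of $\HH$ as vectors of $\LL$, and $\|\cdot\|$ is its norm or the associated operator norm. Given a design, let $A_j$ be the conditional expectation given the coordinates in $S_j$, for $j=1,2$, and let $A_0=I$.

\begin{theorem}\label{thm:linear}
Let $P$ be the orthogonal projection on a subspace $L\subseteq\LL$ of dimension at most $d$, chosen from the features on the grid. Take a design attaining $r(d,t)$. For each $j\le t$ the learner can compute a vector $X_j\in L$ that depends on $\pi$ only through $\pi|_{U_j}$, such that $\Ex X_j=PY$ and $\Sigma=t^{-2}\sum_j\operatorname{Cov}(X_j)$ satisfies
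\[
\tr\Sigma+t\|\Sigma\|\le2^{k+3}\,r(d,t).
\]
\end{theorem}

The proof needs two lemmas. The first is a Hoeffding decomposition for sampling without replacement.

\begin{lemma}\label{lem:var}
For any $g_e\in\LL$, $e\in E$, we have $\operatorname{Var}\sum_eg_e(\pi e)\le2^k\sum_\alpha\|A_{\ty(\alpha)}g_\alpha\|^2$.
\end{lemma}
\begin{proof}
Let $B_i$ average over coordinate $i$. The operators $D_T=\prod_{i\in T}(I-B_i)\prod_{i\notin T}B_i$, $T\subseteq\{1,\dots,k\}$, are mutually orthogonal projections with sum $I$. For $v,v'\in V^{(i)}$, the transition operator from $\pi_i(v)$ to $\pi_i(v')$ is $B_i+c_i(v,v')(I-B_i)$, where $c_i(v,v)=1$ and $c_i(v,v')=-1/(n_i-1)$ for $v\ne v'$. Hence the variance equals
\[
\sum_{T\ne\emptyset}\ \sum_{e,e'}\ \prod_{i\in T}c_i(e^{(i)},e'^{(i)})\,\ip{D_Tg_e}{D_Tg_{e'}}.
\]
The matrix $c_i$ has eigenvalues $0$ and $n_i/(n_i-1)\le2$. So the term of $T$ is at most $2^k\sum_\alpha\|D_Tg_\alpha\|^2$, where $\alpha$ runs over the faces meeting exactly the parts in $T$. For such a face, $D_T=D_TA_{\ty(\alpha)}$.
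\end{proof}

Call a family $W=(W_e)$ of symmetric operators on $\LL$ \emph{admissible} if it vanishes on the hyperedges not contained in a block and sums to $I/t$ in each block. Let $\mathcal G$ be the compact convex set of positive semidefinite $\Omega\times\Omega$ matrices with diagonal entries at most $1$. For $\Gamma\in\mathcal G$ and $j=1,2$, let $K_j$ be the entrywise product of $\Gamma$ with the matrix of $A_j$. Let $K_0=I$, and put
\[
\Phi(W,\Gamma)=\sum_\alpha\tr\big(PW_\alpha K_{\ty(\alpha)}W_\alpha\big)+t\Big\|\sum_\alpha W_\alpha^2\Big\|.
\]

\begin{lemma}\label{lem:weights}
There is an admissible $W$ such that $\Phi(W,\Gamma)\le8\,r(d,t)$ for all $\Gamma\in\mathcal G$.
\end{lemma}
\begin{proof}
View $\Omega$ as a rectangle, whose rows are indexed by the coordinates in $S_1$ and whose columns are indexed by those in $S_2$. Then $K_1$ is block diagonal, with one block per row. Each block is a principal submatrix of $\Gamma$ divided by its size, so it is positive semidefinite with trace at most $1$. The same holds for $K_2$ with columns. A row and a column meet in one point. Therefore
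\begin{equation}\label{eq:unc}
0\preceq K_1,K_2\preceq I,\qquad \tr(K_1K_2)=\frac1{|\Omega|}\sum_{z\in\Omega}\Gamma(z,z)^2\le1 .
\end{equation}
The trace bound is the precise form of the statement that few directions suffer from both shortages.

The function $\Phi$ is continuous, convex in $W$ and affine in $\Gamma$. By the minimax theorem, it suffices to find for each $\Gamma$ an admissible $W$ with $\Phi(W,\Gamma)\le7r$, where $r=r(d,t)$.

For $a\in[1,d]$, let $w^a$ attain the inner minimum in \eqref{eq:r}. Then
\[
Q_1(w^a)\le\frac ra,\qquad Q_2(w^a)\le\frac{ra}d,\qquad Q_0(w^a)\le\frac rd,\qquad (Q_0+Q_1+Q_2)(w^a)\le\frac rt .
\]
Take the spectral decomposition $K_1=\sum_\lambda\lambda\Pi_\lambda$, with $\sum_\lambda\Pi_\lambda=I$, and set
\[
a(\lambda)=\max(1,d\lambda),\qquad W_e=\sum_\lambda w_e^{a(\lambda)}\,\Pi_\lambda .
\]
This family is admissible. We have $\sum_\alpha W_\alpha^2\preceq(r/t)I$ and
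\[
\sum_{\ty(\alpha)=0}W_\alpha^2\preceq\frac rdI,\qquad
\sum_{\ty(\alpha)=1}W_\alpha K_1W_\alpha=\sum_\lambda\lambda\,Q_1(w^{a(\lambda)})\,\Pi_\lambda\preceq\frac rdI .
\]
Since $\tr P\le d$, the norm term, the faces of type $0$ and the faces of type $1$ each contribute at most $r$ to $\Phi$.

For type $2$, let $\Pi=\sum_{\lambda>1/d}\Pi_\lambda$, so that $W_\alpha=W_\alpha\Pi+w^1_\alpha(I-\Pi)$. In Hilbert--Schmidt norm, the contribution is
\begin{align*}
\sum_{\ty(\alpha)=2}\|K_2^{1/2}W_\alpha P\|_{\rm HS}^2
&\le2\sum_{\ty(\alpha)=2}\|K_2^{1/2}W_\alpha\Pi\|_{\rm HS}^2+2\,Q_2(w^1)\,\|P\|_{\rm HS}^2\\
&\le2\sum_{\lambda>1/d}Q_2(w^{d\lambda})\tr(K_2\Pi_\lambda)+2r
\ \le\ 2r\tr(K_1K_2)+2r .
\end{align*}
By \eqref{eq:unc} this is at most $4r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
The family $W$ of Lemma \ref{lem:weights} depends on neither $Y$ nor $\pi$. Define $X_j\in L$ by
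\[
\ip{X_j}h=t\sum_{e\subseteq U_j}y_e\,(W_eh)(\pi e),\qquad h\in L .
\]
Each $\pi e$ is uniform on $\Omega$, so the mean of this sum is $\ip Yh$. Take $\Gamma(z,z')=Y(z)Y(z')$. Then $\|A_i(Yg)\|^2\le\ip g{K_ig}$ for $i=0,1,2$, with equality for $i=1,2$. Apply Lemma \ref{lem:var} in each block, with $g_e=Y\cdot W_eh$. Different blocks share no face, so
\[
\ip h{\Sigma h}\le2^k\sum_\alpha\ip{W_\alpha h}{K_{\ty(\alpha)}W_\alpha h}.
\]
Summing over an orthonormal basis of $L$ bounds $\tr\Sigma$, and $K_i\preceq I$ bounds $\|\Sigma\|$. Together they give $\tr\Sigma+t\|\Sigma\|\le2^k\Phi(W,\Gamma)$.
\end{proof}

\subsection{Exponential inequalities}
We combine the $X_j$ by a multivariate median of means, following Lugosi and Mendelson \cite{LM}. The analysis uses the Gaussian perturbation technique of Catoni and Giulini \cite{CG}.

\begin{theorem}\label{thm:robust}
In the setting of Theorem \ref{thm:linear}, the learner can compute $b\in L$ such that $\|b-PY\|^2\le Cr(d,t)$ with probability at least $1-e^{-t}$.
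\end{theorem}

The blocks are dependent through $\pi$. The next lemma handles this. The inequality and its semigroup proof come from \cite{CLL,BCLM}, and we repeat the argument for our setting.

\begin{lemma}\label{lem:BL}
If $F_j>0$ is a function of $\pi|_{U_j}$ for each $j$, then $\Ex\prod_jF_j\le\prod_j(\Ex F_j^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $\mathcal DF(\pi)=\sum_\sigma(F(\pi\sigma)-F(\pi))$, where $\sigma$ runs over the transpositions of two vertices in the same part. This is also a sum over transpositions of values, so $\mathcal D$ preserves the functions of $\pi|_{U_j}$. Put $F_{j,x}=(e^{x\mathcal D}F_j^2)^{1/2}$ and $q_{j,\sigma}=F_{j,x}(\pi\sigma)/F_{j,x}(\pi)$. For each $\sigma$, at most two of the $q_{j,\sigma}$ differ from $1$, so $\frac12\sum_j(q_{j,\sigma}^2-1)\ge\prod_jq_{j,\sigma}-1$. Hence
\[
\frac{d}{dx}\,\Ex\prod_jF_{j,x}=\Ex\Big[\prod_jF_{j,x}\sum_\sigma\frac12\sum_j(q_{j,\sigma}^2-1)\Big]\ge\Ex\,\mathcal D\prod_jF_{j,x}=0 .
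\]
Finally, $F_{j,0}=F_j$, and $F_{j,x}\to(\Ex F_j^2)^{1/2}$ as $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $\delta^2=e^{32}2^{k+3}r(d,t)$. For $\theta\in L$ put
\[
\nu(\theta)=\#\{j:\ip{X_j-PY}\theta>\delta\},\qquad \psi(\theta)=e^{32}t^2\ip\theta{\Sigma\theta}/\delta^2 .
\]
Lemma \ref{lem:BL} and Chebyshev's inequality give $\Ex e^{16\nu(\theta)}\le e^{\psi(\theta)}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t}$ the integral of $e^{16\nu-\psi}$ against the Gaussian law $N(0,I/t)$ on $L$ is at most $e^t$. Assume this event.

Let $h\in L$ be a unit vector. The law $N(h,I/t)$ has Kullback--Leibler divergence $t/2$ from $N(0,I/t)$. By the Donsker--Varadhan inequality, $16\nu-\psi$ has mean at most $3t/2$ under it. Under the same law, $\psi$ has mean at most $t$ by Theorem \ref{thm:linear}, and $\nu$ has mean at least $\nu(h)/2$ by symmetry. Thus $\nu(h)\le5t/16<t/2$.

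The learner returns any $b\in L$ such that, for every unit $h\in L$, fewer than $t/2$ indices satisfy $\ip{X_j-b}h>\delta$. It returns $0$ if there is no such point. On our event, $PY$ is such a point. Suppose $b\ne PY$, and let $h=(b-PY)/\|b-PY\|$. Some $j$ satisfies both $\ip{X_j-PY}h\le\delta$ and $\ip{X_j-b}{-h}\le\delta$. Adding these gives $\|b-PY\|\le2\delta$.
\end{proof}

\begin{corollary}\label{cor:scalar}
For a given $g\in\LL$ and an integer $q\ge1$, the learner can estimate $\ip Yg$ within $C\|g\|\sqrt{q/\s}$ with probability at least $1-e^{-q}$.
\end{corollary}
\begin{proof}
If $q\le\s/k$, apply Theorem \ref{thm:robust} to the span of $g$ and use Lemma \ref{lem:r}(iii). Otherwise the estimate $0$ suffices.
\end{proof}

\subsection{Sample error bounds}
Theorem \ref{thm:robust} concerns a subspace, while the hypothesis of \cite{WRG} concerns a covering number. Convexity links the two. The next lemma combines a volume estimate with a halving argument of the kind used by Milman and Pisier (see \cite{Pisier}).

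\begin{lemma}\label{lem:geo}
Let $F$ be a $\tau$-net of $\HH$ with $|F|\le e^d$. There is an orthogonal projection $P$ on $\LL$, of rank at most $3d$, such that $F'=(I-P)F$ has diameter at most $24\tau\sqrt d$ and $\omega(F')\le C\tau\sqrt d\log^5(2m)$.
\end{lemma}
\begin{proof}
We may assume $d<\dim\LL\le m^k$, since otherwise $P=I$ works. By homogeneity take $\tau=1/2$.

Choose $f_0\in\HH$. For $j=1,\dots,d$, let $f_j\in\HH$ be farthest from the affine hull of its predecessors, at distance $\delta_j$. These distances do not increase. If $\delta_d>0$, the simplex with vertices $f_0,\dots,f_d$ has volume at least $\delta_d^d/d!$. It lies in $\HH$, so $e^d$ balls of radius $\tau$ cover it, and
\[
\delta_d^d/d!\le e^d\tau^d(2\pi e/d)^{d/2}.
\]
Hence $\delta_d\le12\tau\sqrt d$. Let $L_0$ be the span of the $f_j-f_0$, let $S$ be the projection of $F-F$ on $L_0^\perp$, and let $K=\operatorname{conv}S$. Then $S\subseteq24\tau\sqrt d\,\BB$.

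Since $K$ lies in the projection of $\HH-\HH$, we have $K\subseteq S+\BB$. Fact (d) gives $\omega(K\cap\BB)\le A:=C\sqrt d\log^3(2d)$. As $K$ is symmetric and convex, $K\subseteq S+2(K\cap\BB)$, and $|S|\le e^{2d}$. By (a), every orthogonal projection of $K$ of rank $j\ge d$ therefore has volume radius at most $CA/\sqrt j$.

Start with $L'=\operatorname{span}K$. While $j=\dim L'>2d$, let $K'$ be the projection of $K$ on $L'$, and take $T$ from (c) for $K'$. Split $L'$ along eigenvectors of $T$ as $L_-\oplus L_+$, with $\dim L_-=\lceil j/2\rceil$, and scale $T$ so that $T\preceq I$ on $L_-$ and $T\succeq I$ on $L_+$. Let $P_\pm$ be the orthogonal projections on $L_\pm$. Both $P_+T^{-1}$ and $P_-T$ are contractions, so
\[
\omega(P_+K)\le\omega(TK'),\qquad \omega(T^{-1}K'^\circ)\ge\omega(P_-K'^\circ).
\]
The last quantity is the Gaussian mean of the norm on $L_-$ with unit ball $K'\cap L_-$. By polar coordinates and Jensen's inequality, it is at least $c\sqrt j$ divided by the volume radius of that ball. Since $K'\cap L_-\subseteq P_-K$, it is at least $cj/A$. Now (c) gives $\omega(P_+K)\le CA\log(2j)$. Replace $L'$ by $L_-$ and continue.

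The process stops after at most $C\log(2m)$ steps. Let $P$ project on $L_0\oplus L'$. Then $\omega(F')\le\omega(F'-F')$, and this is at most the sum of the numbers $\omega(P_+K)$ over all steps.
\end{proof}

Let $f^\circ$ minimize $\|f-Y\|$ over $\HH$, and put $\RR(f)=\|f-Y\|^2-\|f^\circ-Y\|^2$. As in \eqref{eq:convex},
\begin{equation}\label{eq:gridconvex}
\|f-f^\circ\|^2\le\RR(f),\qquad f\in\HH .
\end{equation}
To return from the grid to $\rho$, we use $\xi_f=(f(\mathbf x)-y)^2-(f_\HH(\mathbf x)-y)^2$. It has mean $\EE_\HH(f)$, and its average $\bar\xi_f$ over the grid satisfies $\bar\xi_f\le\RR(f)$.

The grid average is an average of averages over matchings of size $n$, and each such matching is an i.i.d.\ sample. By Jensen's inequality, moment generating functions and expected suprema of grid averages are at most those for $n$ independent examples. This is Hoeffding's averaging argument \cite{Hoeffding}.

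We can now improve \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let $\HH$ be compact, convex and $M$-bounded. Let $\tau>0$, and let $d,t\ge1$ be integers with $\mathcal N(\HH,\tau)\le e^d$. There is a learner $\hat f$ such that, with probability at least $1-3e^{-t}$ over the sample and $\pi$,
\[
\EE_\HH(\hat f)\le C\big(M^2\,r(d,t)+M\tau+\Lambda\big),\qquad
\Lambda=\min\Big\{M\tau\sqrt{\frac{d\,(t+\log^{12}(2m))}{\s}},\ M^2\,\frac{d+t}{\s}\Big\}.
\]
In particular, $\EE_\HH(\hat f)\le C(M^2r(d,t)+M\tau)$ with that probability whenever $d\,(t+\log^{12}(2m))\le\s$.
\end{theorem}
\begin{proof}
Fix a $\tau$-net $F$ with $|F|\le e^d$, and take $P$ and $F'$ from Lemma \ref{lem:geo}. Put $\beta=r(d,t)+\tau+\Lambda$. Theorem \ref{thm:robust} and Lemma \ref{lem:r}(i) give $b$ with $\|b-PY\|^2\le C\beta$, except with probability $e^{-t}$.

\emph{Step 1: the orthogonal complement.} We construct estimates $u(f,g)=-u(g,f)$ such that, except with probability $e^{-t}$,
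\begin{equation}\label{eq:res}
|u(f,g)-\ip Y{(I-P)(f-g)}|\le\tfrac1{16}\|f-g\|^2+C\beta\qquad\text{for all }f,g\in F .
\end{equation}
If $\Lambda=(d+t)/\s$, apply Corollary \ref{cor:scalar} with $q=2d+t$ to each unordered pair. The errors are at most $C\|f-g\|\sqrt\Lambda$, which implies \eqref{eq:res}.

Otherwise we use chaining. We may assume $d<m^k$, since $P=I$ otherwise. For $0\le j\le J=\lceil\log_2(24\sqrt d)\rceil$, let $F_j$ be a smallest $2^j\tau$-net of $F'$ in $\LL$. Then $|F_J|=1$. For $j<J$, link each point of $F_j$ to a nearest point of $F_{j+1}$. Estimate the inner product of $Y$ with their difference by Corollary \ref{cor:scalar}, with $q_j=\lceil\log|F_j|\rceil+t+j+1$. The total failure probability is at most $e^{-t}$.

For $f\in F$, add these estimates along the chain that starts at the point of $F_0$ nearest to $(I-P)f$. Let $u(f,g)$ be the sum for $f$ minus the sum for $g$. By $\|Y\|\le1$ and (b), its error is at most
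\[
2\tau+C\sum_{j<J}2^j\tau\sqrt{q_j/\s}\ \le\ 2\tau+C\,\frac{J\omega(F')+\tau\sqrt{d(t+J)}}{\sqrt\s}\ \le\ 2\tau+C\Lambda .
\]

\emph{Step 2: choosing $\hat f$.} We use a min--max rule on estimated risk differences, as in \cite{AC}. Let
\[
\Delta(f,g)=\|f\|^2-\|g\|^2-2\ip b{f-g}-2u(f,g),\qquad \hat f\in\arg\min_{f\in F}\max_{g\in F}\Delta(f,g).
\]
On the two events above, by \eqref{eq:res} and \eqref{eq:gridconvex},
\[
|\Delta(f,g)-\RR(f)+\RR(g)|\le\tfrac14\|f-g\|^2+C\beta\le\tfrac12\RR(f)+\tfrac12\RR(g)+C\beta .
\]
Let $f_*\in F$ be within $\tau$ of $f^\circ$, so that $\RR(f_*)\le2\tau$. Then $\Delta(f,f_*)\ge\frac12\RR(f)-C\beta$ for all $f\in F$. By antisymmetry, $\max_g\Delta(f_*,g)\le C\beta$. Hence $\Delta(\hat f,f_*)\le C\beta$, and so $\RR(\hat f)\le C\beta$.

\emph{Step 3: returning to $\rho$.} Now let the grid be random. We have $|\xi_f|\le1$, and $\Ex\xi_f^2\le4\EE_\HH(f)$ by \eqref{eq:convex}. By the averaging argument, Bernstein's inequality holds with sample size $n$. For $x>0$ it gives
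\[
\Pr\big(\EE_\HH(f)-\bar\xi_f\ge\tfrac12\EE_\HH(f)+x\big)\le e^{-nx/18}.
\]
Take $x=18(d+t)/n$ and a union bound over $F$. Except with probability $e^{-t}$, every $f\in F$ satisfies $\EE_\HH(f)\le2\RR(f)+36(d+t)/n$. Lemma \ref{lem:r}(ii) completes the proof.
\end{proof}

\noindent\textbf{Remark.} By Lemma \ref{lem:r}(iii), this bound is at most $C$ times \eqref{eq:old} when $t\le\lceil\s/k\rceil$. For larger $t$, \eqref{eq:old} exceeds $M^2/k$ and is trivial up to a constant. So for fixed $k$ the theorem contains the bound of \cite{WRG} up to constants. On the two families of stars it replaces $(d+t)/\s$ by $(\sqrt d+t)/\s$. Our constants depend on $k$, and those of \cite{WRG} do not. Both bounds are known before the data are seen, so one can always run the learner with the better guarantee.

\medskip
When the widths of $\HH$ are controlled, a least squares fit gives a bound without logarithms.

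\begin{theorem}\label{thm:width}
Let $\HH$ be compact, convex and $M$-bounded, and let $d\ge1$ be an integer. There is a learner $\hat f$ such that, with probability at least $9/10$ over the sample and $\pi$,
\[
\EE_\HH(\hat f)\le C\Big(M^2r(d)+M\sum_{j\ge0}\eta_{2^jd}\sqrt{r(2^jd)}\Big).
\]
If $\HH$ has dimension at most $d$, the right side is $CM^2r(d)$.
\end{theorem}
\begin{proof}
Let $\beta$ be the expression in parentheses, which we may assume finite. In any space $L^2(\mu)$, choose subspaces of dimension at most $2^jd$ that approximate $\HH-\HH$ within $2\eta_{2^jd}$, and orthogonalize them in order. This gives mutually orthogonal projections $P_j$ of rank at most $2^jd$ such that
\begin{equation}\label{eq:dyadic}
h=\sum_{j\ge0}P_jh,\qquad \|P_{j+1}h\|\le2\eta_{2^jd}\qquad(h\in\HH-\HH).
\end{equation}

Do this first in $\LL$, where only finitely many $P_j$ are nonzero. Theorem \ref{thm:linear} with $t=1$ gives $b_j$ in the range of $P_j$ such that $z_j=\|b_j-P_jY\|$ satisfies $\Ex z_j^2\le Cr(2^jd)$. Put $b=\sum_jb_j$, and let $\hat f$ minimize $\|f-b\|$ over $\HH$. Comparing $\hat f$ with $f^\circ$, and using \eqref{eq:gridconvex} and \eqref{eq:dyadic}, we get
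\[
\RR(\hat f)\le2\ip{b-Y}{\hat f-f^\circ}\le2z_0\sqrt{\RR(\hat f)}+4\sum_{j\ge0}\eta_{2^jd}\,z_{j+1}.
\]
With Lemma \ref{lem:r}(i), this gives $\Ex\RR(\hat f)\le C\beta$.

Now let the grid be random. For $\delta>0$, let $Z\ge0$ be the supremum of $\EE_\HH(f)-\bar\xi_f$ over the $f\in\HH$ with $\|f-f_\HH\|_{L^2(\rho)}\le\delta$. The averaging argument, symmetrization and contraction \cite{LT} give
\[
\Ex Z\le C\,\Ex\sup_f\frac1n\sum_{i=1}^n\varepsilon_i\,(f-f_\HH)(\mathbf x_i),
\]
over the same $f$, with i.i.d.\ inputs $\mathbf x_i$ and random signs $\varepsilon_i$. On a $D$-dimensional space of functions of $\mathbf x$ with the $L^2(\rho)$ norm, the functional $h\mapsto\frac1n\sum_i\varepsilon_ih(\mathbf x_i)$ has mean squared norm $D/n$. Apply \eqref{eq:dyadic} with $\mu$ the law of $\mathbf x$, and then Lemma \ref{lem:r}(ii):
\[
\Ex Z\le C\Big(\delta\sqrt{d/n}+\sum_{j\ge0}\eta_{2^jd}\sqrt{2^jd/n}\Big)\le C(\delta\sqrt\beta+\beta).
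\]
Take $\delta^2$ to be a large constant multiple of $\beta$. By Markov's inequality, $\RR(\hat f)+Z<\delta^2$ with probability at least $9/10$. Assume this event.

Suppose $\|\hat f-f_\HH\|_{L^2(\rho)}>\delta$, and let $f$ be the point at distance $\delta$ from $f_\HH$ on the segment to $\hat f$. The map $f\mapsto\bar\xi_f$ is convex and vanishes at $f_\HH$, so $\bar\xi_f\le\RR(\hat f)$. By \eqref{eq:convex}, $\delta^2\le\EE_\HH(f)\le\RR(\hat f)+Z$, a contradiction. So $\hat f$ is within $\delta$ of $f_\HH$, and $\EE_\HH(\hat f)\le\RR(\hat f)+Z<\delta^2$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $G$ be any bipartite network, let $d\ge1$ be an integer, and let $0<\gamma\le\frac1{25}\min\{1,\sqrt{r(d)}\}$. There are feature spaces and a compact convex class $\HH$, of dimension at most $d$ and diameter at most $2\gamma M$ in the supremum norm, with the following property. For every learner $\hat f$ there is a $\rho$ under which $\HH$ is $M$-bounded and
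\[
\Pr\big(\EE_\HH(\hat f)\ge M^2\gamma^2/500\big)\ge1/4 .
\]
\end{theorem}
\begin{proof}
Take $S_1=\{1\}$, which is no restriction, and let $a$ attain the maximum in \eqref{eq:r} for $t=1$. Put $a_1=\lfloor a\rfloor$, $a_2=\lfloor d/a\rfloor$ and
\[
R=\min_{\sum_ew_e=1}\Big\{a_1\sum_{u\in V^{(1)}}w_u^2+a_2\sum_{v\in V^{(2)}}w_v^2+a_1a_2\sum_ew_e^2\Big\}.
\]
Since $a+1\le3a_1$, $d/a+1\le3a_2$ and $d+1\le5a_1a_2$, we have $R\ge r(d)/5$. For the minimizer $w$, put $h(u)=a_1w_u/R$, $h(v)=a_2w_v/R$ and $h(e)=a_1a_2w_e/R$. The Lagrange conditions give
\begin{equation}\label{eq:dual}
h(u)+h(v)+h(e)=1\ \ \text{for }e=(u,v)\in E,\qquad
\sum_u\frac{h(u)^2}{a_1}+\sum_v\frac{h(v)^2}{a_2}+\sum_e\frac{h(e)^2}{a_1a_2}=\frac1R .
\end{equation}

\emph{The construction.} A feature in part $l\in\{1,2\}$ consists of a colour in $\{1,\dots,a_l\}$ and a tag in $[0,1]$. A pair of colours is a \emph{cell}. Let $\HH$ consist of the functions that are constant on cells and take values in $[-\gamma,\gamma]$. Colours are uniform. Tags are independent of colours and uniform on a set of $N$ points, where $N$ will be large.

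We choose $\rho$ at random. Draw independent uniform signs $\sigma_{ij}$ and independent standard Gaussians $g_{ij}(z)$, $g'_{ij}(z)$, for all cells $(i,j)$ and tags $z$. An edge $e$ with features $((i,z),(j,z'))$ gets the label
\[
y_e=\tfrac12\sin\big(\gamma\sigma_{ij}+g_{ij}(z)+g'_{ij}(z')+\zeta_e\big),
\]
where the $\zeta_e$ are fresh standard Gaussians. For each value of $(\sigma,g,g')$ this is a distribution allowed by Section \ref{sec:problem}, and $\HH$ is $1$-bounded.

The function $f_\HH$ is the mean label of each cell, clipped to $[-\gamma,\gamma]$. By the law of large numbers, that mean tends in probability to $\frac12e^{-3/2}\sigma_{ij}\sin\gamma$ as $N\to\infty$. So with probability tending to $1$, we have $\sigma_{ij}f_\HH\ge\gamma/10$ on every cell, and all vertices have distinct tags.

\emph{Testing one sign.} We use Assouad's method \cite{Tsy}. Condition on distinct tags, on the colours, and on all signs other than $\sigma_{ij}$. By \eqref{eq:dual}, changing $\sigma_{ij}$ from $-1$ to $1$ has the same effect on the labels as the following shifts of independent Gaussians:
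\begin{itemize}
\item add $2\gamma h(u)$ to $g_{ij}$ at the tag of each $u\in V^{(1)}$ of colour $i$;
\item add $2\gamma h(v)$ to $g'_{ij}$ at the tag of each $v\in V^{(2)}$ of colour $j$;
\item add $2\gamma h(e)$ to $\zeta_e$ for each edge $e$ in the cell $(i,j)$.
\end{itemize}
The Kullback--Leibler divergence between the two laws of the labels is at most half the sum of the squared shifts. By \eqref{eq:dual}, its average over the colours is at most $2\gamma^2/R\le2/125$. By Pinsker's inequality, the two laws of the sample are within $1/10$ in total variation.

Hence, given distinct tags, the sign of $\hat f$ on any one cell differs from $\sigma_{ij}$ with probability at least $0.45$. The fraction of such cells is then at least $1/5$ with probability at least $(0.45-0.2)/0.8=5/16$. For large $N$, it follows that with probability at least $1/4$ we have $|\hat f-f_\HH|\ge\gamma/10$ on a fifth of the cells. By \eqref{eq:convex}, this implies $\EE_\HH(\hat f)\ge\gamma^2/500$. Some value of $(\sigma,g,g')$ gives at least the average probability.
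\end{proof}

Define the \emph{minimax rate} of a family of classes as the infimum of the $\epsilon$ such that each class in the family has a learner with $\Pr(\EE_\HH(\hat f)\le\epsilon)\ge9/10$ for every $\rho$ under which the class is $M$-bounded.

\begin{corollary}\label{cor:minimax}
Let $G$ be any bipartite network.
\begin{itemize}
\item[(i)] The minimax rate of compact convex classes of dimension at most $d$ is $M^2\min\{1,r(d)\}$, up to absolute constants.
\item[(ii)] For $0<p<2$, the minimax rate of compact convex classes with $\eta_j\le Mj^{-1/p}$ for all $j\ge1$ is $M^2\min\{1,\inf_d(r(d)+d^{-2/p})\}$, up to constants depending only on $p$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) combines Theorems \ref{thm:width} and \ref{thm:lower}. For (ii), Lemma \ref{lem:r}(i) bounds the series in Theorem \ref{thm:width} by a constant times $d^{-1/p}\sqrt{r(d)}\le r(d)+d^{-2/p}$. Conversely, take the least $d$ with $r(d)\ge d^{-2/p}$, and put $\gamma=d^{-1/p}/25$. The class of Theorem \ref{thm:lower} satisfies the width condition and forces an error of order $d^{-2/p}$. If $d=1$, this is of order $1$. If $d>1$, it is of the order of $2(d-1)^{-2/p}\ge r(d-1)+(d-1)^{-2/p}$.
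\end{proof}

\noindent\textbf{Remark.} For $\s$ independent examples, $r(d)\asymp d/\s$, and the two rates are $d/\s$ (for $d\le\s$) and $\s^{-2/(2+p)}$. For the two families of stars, \eqref{eq:stars} and its converse give $\sqrt d/\s$ (for $d\le\s^2$) and $\s^{-4/(4+p)}$. The two networks have the same fractional matching number and the same rate for $d=1$. So no single effective sample size, however it is defined, describes the worst-case sample error in all dimensions.

\section{Conclusions}\label{sec:conc}
For convex classes, the value of a network depends on the complexity of the class, and the rate $r(d,t)$ records this dependence. Operator weights attain it and improve the fractional matching bound by polynomial factors on some networks. For bipartite networks at constant confidence, $r(d)$ is the minimax rate in dimension $d$.

Several questions remain open. We have not shown that $r(d,t)$ is optimal for $k\ge3$ or for large $t$, and our constants grow exponentially with $k$. For fixed $k$, and given the design and the subspace, the weights solve a convex--concave problem of size polynomial in $m$. We do not know how to find the best design, or run the learner of Theorem \ref{thm:main}, in polynomial time.

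\end{document}
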